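# A SHORT PROOF OF THE LEE–HUY SENSITIVITY THEOREMS, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main theorems of Lee and Huy on finite-dimensional parametric vector optimization. Both assume a differentiable objective and a qualification condition. The first transfers proto-differentiability from the efficient frontier map to the efficient solution map when the derivative in the decision variable is injective. The second gives the proto-derivative of the frontier map of a convex problem at a normally efficient solution and an interior parameter. Its published statement omits a domination hypothesis and is false without one. We prove it, by a single separation, under a first-order domination condition. This condition is necessary for the conclusion, and it follows from the other hypotheses when the feasible sets are closed.

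*Mathematics Subject Classification*: 90C29, 90C31.
*Key words and phrases*: Vector optimization, Efficient frontier map, Efficient solution map, Proto-derivative, Domination property.

## 1. Introduction

The response of a vector optimization problem to a change of parameters can be measured by tangent cones to the graph of its efficient frontier map. For convex problems, the contingent cone was computed by Tanino [12] and studied further in [4, 11]. When this cone agrees with the adjacent cone, the map is proto-differentiable in the sense of Rockafellar [9].

Lee and Huy [5, Theorems 3.1 and 3.2] gave conditions for the proto-differentiability of the solution map $S$ and the frontier map $E$. Their proof for $E$ imports one of its two inclusions from [12, Theorem 5.2]. Later, Luc, Soleimani-damaneh and Zamani [6] obtained semi-differentiability results for nonconvex problems through uniform efficiency, a condition on all nearby efficient points. Second-order results appear in [2, 7].

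Our purpose is to prove both theorems of [5] directly, with the separation theorem as the only outside tool. We observe that a ray tangent to the graph of $E$ misses the interior of the convex set of attainable or worse outcomes. Separating the two sets yields one inequality, (2.4) below, and both inclusions follow from it in a few lines. We need neither Tanino's theorem, nor limits of supporting hyperplanes, nor semi-differentiability, nor uniform efficiency.

One correction is unavoidable. The proof of [5, Theorem 3.2] deduces from convexity that every attainable outcome is dominated by an efficient one. This deduction is invalid, and **the theorem as printed is false** (Example 4.1). We assume a weak form of that domination property and show that the conclusion of the theorem implies it. Thus our version covers every instance in which the published conclusion holds. In particular, no domination hypothesis is needed when the feasible sets are closed.

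Several ingredients are borrowed. Using normal efficiency to make a supporting functional strictly positive is Tanino's idea [12]. Separating tangent directions from interior directions goes back to Dubovitskii and Milyutin [3]. The normalization in Lemma 2.1 and the passage to dominating efficient points in Theorem 3.2 follow [5]; see also [10]. Injectivity in place of strict monotonicity already occurs in [6, Corollary 22], as reported in [2]. Our contribution is the reduction to (2.4) and the exact domination condition.

Section 2 contains the definitions and two lemmas. Section 3 proves the two theorems. Section 4, on which those proofs do not depend, examines the domination condition.

## 2. Preliminaries

Fix a nonempty closed convex pointed cone $C\subset\mathbb R^n$, with negative polar
$$C^\circ=\{\nu \mid \langle\nu,c\rangle\le0\ \ \forall c\in C\}.$$
Given $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^n$ and $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^m$, we study the problems
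$$(P_u)\qquad \text{Minimize } f(u,x)\ \text{ subject to } x\in\Gamma(u).$$

**Definition 2.1.** A point $\bar v$ of $\Omega\subset\mathbb R^n$ is *efficient*, written $\bar v\in E(\Omega)$, if $c\in C$ and $\bar v-c\in\Omega$ imply $c=0$. When $\Omega+C$ is convex, an efficient point $\bar v$ is *normally efficient* [12] if
$$N_{\Omega+C}(\bar v):=\{\nu\mid\langle\nu,v-\bar v\rangle\le0\ \ \forall v\in\Omega+C\}\subset\operatorname{int}C^\circ\cup\{0\}.$$

These are the conventions for minimization. The definitions printed in [5] contain two slips: the order is opposite to the one used in the proofs there, and $C$ appears in place of $C^\circ$.

The outcome map, the *efficient frontier map* and the *efficient solution map* are
$$\Lambda(u)=f(u,\Gamma(u)),\qquad E(u)=E(\Lambda(u)),\qquad S(u)=\{x\in\Gamma(u)\mid f(u,x)\in E(u)\}.$$

We call $\Gamma$ *convex* if its graph is convex. We call $f$ *$C$-convex* if
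$$(1-t)f(z)+tf(z')\in f((1-t)z+tz')+C\qquad\forall z,z',\ \forall t\in[0,1].$$
These two properties together imply that the map $(\Lambda+C)(u)=\Lambda(u)+C$ has a convex graph.

Fix $\hat u\in\mathbb R^d$, $\hat x\in S(\hat u)$ and $\hat y=f(\hat u,\hat x)$. In the lemmas and in all proofs we translate coordinates so that $\hat u=0$, $\hat x=0$ and $\hat y=0$. For a set $Z$ containing the origin, the *contingent cone* and the *adjacent cone* there are [1]
$$T_Z=\{w\mid \exists t^k\to0^+,\ \exists w^k\to w:\ t^kw^k\in Z\ \ \forall k\},$$
$$T^b_Z=\{w\mid \forall t^k\to0^+,\ \exists w^k\to w:\ t^kw^k\in Z\ \ \forall k\}.$$
Both are closed and depend only on $Z$ near the origin, and $T_Z^b\subset T_Z$. They coincide when $Z$ is convex, because the sets $Z/t$ then increase as $t$ decreases.

**Definition 2.2.** [1, 9]. The *contingent derivative* $DF(u,y)$ and the *adjacent derivative* $D^bF(u,y)$ of a multifunction $F$ are the multifunctions whose graphs are the corresponding cones to $\operatorname{gph}F$ at $(u,y)$. If they agree, $F$ is *proto-differentiable* at $u$ relative to $y$, and their common value is written $F'_{u,y}$.

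We omit the base points in proofs. Put $\widetilde\Gamma(u,y)=\{x\in\Gamma(u)\mid f(u,x)=y\}$. The qualification condition of [5] is
$$D^p\widetilde\Gamma(\hat u,\hat y)(0,0)=\{0\}.\tag{2.1}$$
Here $D^p$ is the TP-derivative of [10], taken relative to $\hat x$. Explicitly, the left side consists of all $\xi$ for which there are $s^k>0$, $(u^k,y^k)\to(\hat u,\hat y)$ and $x^k\in\widetilde\Gamma(u^k,y^k)$ with
$$s^k(u^k-\hat u,\ y^k-\hat y,\ x^k-\hat x)\to(0,0,\xi).$$

The map $\Phi(u,x)=(u,f(u,x))$ sends $\operatorname{gph}\Gamma$ onto $\operatorname{gph}\Lambda$ and $\operatorname{gph}S$ onto $\operatorname{gph}E$. One chain rule therefore serves both theorems.

**Lemma 2.1.** *Assume (2.1), let $f$ be Fréchet differentiable at the origin, and put $A=\nabla\Phi(0)$.*

(a) *There are $\kappa,\delta>0$ such that*
$$\|z\|\le\kappa\|\Phi(z)\|\quad\text{whenever } z\in\operatorname{gph}\Gamma\text{ and }\|\Phi(z)\|\le\delta.\tag{2.2}$$

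(b) *If $0\in Z\subset\operatorname{gph}\Gamma$, then*
$$T_{\Phi(Z)}=A(T_Z),\qquad T^b_{\Phi(Z)}\supset A(T^b_Z).\tag{2.3}$$
*The last inclusion is an equality if $A$ is injective.*

*Proof.* (a) Otherwise there are nonzero $z^k=(u^k,x^k)\in\operatorname{gph}\Gamma$ with $\Phi(z^k)\to0$ and $s^k\Phi(z^k)\to0$, where $s^k=1/\|z^k\|$. In particular $s^ku^k\to0$, so a subsequence of $s^kx^k$ tends to a unit vector. This contradicts (2.1).

(b) If $t^k\to0^+$ and $v^k\to v$, then $\Phi(t^kv^k)/t^k\to Av$. This proves "$\supset$" for both cones.

Conversely, let $t^k\to0^+$, $w^k\to w$ and $t^kw^k\in\Phi(Z)$. Write $t^kw^k=\Phi(t^kv^k)$ with $t^kv^k\in Z$. By (2.2), $\{v^k\}$ is bounded. Each of its cluster points $v$ lies in $T_Z$ and satisfies $Av=w$. This proves the equality in (2.3). If $A$ is injective, the whole sequence $\{v^k\}$ converges to the unique preimage of $w$. For $w\in T^b_{\Phi(Z)}$ the sequence $\{t^k\}$ is arbitrary, so this preimage lies in $T_Z^b$. ∎

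The next lemma bounds, by a linear function, the amount by which an outcome can be improved.

**Lemma 2.2.** *Assume that $G=\operatorname{gph}(\Lambda+C)$ is convex, that $0\in\operatorname{int}(\operatorname{dom}\Lambda)$, and that $0$ is a normally efficient point of $\Lambda(0)$. For each $w\in T_{\operatorname{gph}E}$ there is $p\in\mathbb R^d\times\mathbb R^n$ such that $\langle p,w\rangle\le0$ and*
$$\|c\|\le\langle p,(u,y)\rangle\quad\text{whenever } c\in C\text{ and } y-c\in\Lambda(u)\cup D\Lambda(0,0)(u).\tag{2.4}$$

*Proof.* If $C=\{0\}$, take $p=0$. Otherwise $\operatorname{gph}E$ misses $\operatorname{int}G$. Indeed, if $(u,y)\in\operatorname{int}G$, then $y-c\in\Lambda(u)+C$ for some $c\in C\setminus\{0\}$, and pointedness gives $y\notin E(u)$.

The ray $\mathbb R_+w$ also misses $\operatorname{int}G$. Its vertex lies in $\operatorname{gph}E$, so suppose that $sw\in\operatorname{int}G$ with $s>0$. Choose $t^k\to0^+$ and $w^k\to w$ with $t^kw^k\in\operatorname{gph}E$. For large $k$ we have $sw^k\in\operatorname{int}G$ and $t^k<s$. Since $G$ is convex and contains $0$,
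$$t^kw^k\in(t^k/s)\operatorname{int}G\subset\operatorname{int}G,$$
a contradiction.

Hence there is $p=(\lambda,\mu)\ne0$ with
$$\langle p,w\rangle\le0\le\langle p,g\rangle\qquad\forall g\in G.\tag{2.5}$$
When $\operatorname{int}G\ne\emptyset$, this holds because two nonempty convex sets with disjoint relative interiors can be separated by a hyperplane [8, Theorem 11.3], and both $G$ and the ray contain $0$. When $\operatorname{int}G=\emptyset$, take a normal to a hyperplane containing $G$ and choose its sign.

If $\mu=0$, then $\langle\lambda,\cdot\rangle\ge0$ on the neighborhood $\operatorname{dom}\Lambda$ of $0$, which forces $p=0$. Thus $\mu\ne0$. Taking $g=(0,y)$ in (2.5) gives $-\mu\in N_{\Lambda(0)+C}(0)$, so $-\mu\in\operatorname{int}C^\circ$. Consequently $\langle\mu,\cdot\rangle$ has a positive minimum on the unit vectors of $C$. Rescale $p$ so that $\langle\mu,c\rangle\ge\|c\|$ on $C$.

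The closed cone $\{g\mid\langle p,g\rangle\ge0\}$ contains $\operatorname{gph}\Lambda$, and hence also $T_{\operatorname{gph}\Lambda}$. For $u,y,c$ as in (2.4), it follows that
$$0\le\langle p,(u,y-c)\rangle\le\langle p,(u,y)\rangle-\|c\|.\qquad∎$$

## 3. Proto-differentiability of the Solution and Frontier Maps

We begin with [5, Theorem 3.1]. It is stated there for a continuously differentiable $f$ with $\nabla_xf(\hat u,\hat x)$ strictly monotone, and those assumptions imply (i) and (ii) below.

**Theorem 3.1.** *For $\hat x\in S(\hat u)$ and $\hat y=f(\hat u,\hat x)$, assume that*

(i) *$f$ is Fréchet differentiable at $(\hat u,\hat x)$;*

(ii) *$\nabla_xf(\hat u,\hat x)$ is injective;*

(iii) *condition (2.1) holds.*

*If $E$ is proto-differentiable at $\hat u$ relative to $\hat y$, then $S$ is proto-differentiable at $\hat u$ relative to $\hat x$, and for every $\zeta\in\mathbb R^d$,*
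$$S'_{\hat u,\hat x}(\zeta)=\{\xi\in D\Gamma(\hat u,\hat x)(\zeta)\mid\nabla_uf(\hat u,\hat x)\zeta+\nabla_xf(\hat u,\hat x)\xi\in E'_{\hat u,\hat y}(\zeta)\}.\tag{3.1}$$

*Proof.* By (ii), the map $A(\zeta,\xi)=(\zeta,\nabla_uf\,\zeta+\nabla_xf\,\xi)$ is injective. Lemma 2.1 with $Z=\operatorname{gph}S$ gives
$$T_{\operatorname{gph}S}=A^{-1}(T_{\operatorname{gph}E})=A^{-1}(T^b_{\operatorname{gph}E})=T^b_{\operatorname{gph}S}.$$
Since $T_{\operatorname{gph}S}\subset T_{\operatorname{gph}\Gamma}$, formula (3.1) follows. ∎

**Definition 3.1.** We say that $\Lambda$ is *dominated to first order* at $(\hat u,\hat y)$ if
$$D^b\Lambda(\hat u,\hat y)(\zeta)\subset D^b(E+C)(\hat u,\hat y)(\zeta)\qquad\forall\zeta\in\mathbb R^d.$$

This holds trivially if every point of $\operatorname{gph}\Lambda$ near $(\hat u,\hat y)$ lies in $\operatorname{gph}(E+C)$. In particular, it follows from the inclusion $\Lambda(u)\subset E(u)+C$ for $u$ near $\hat u$, which is the property used in the proof of [5, Theorem 3.2].

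**Theorem 3.2.** *Let $\hat u\in\operatorname{int}(\operatorname{dom}\Lambda)$ and $\hat x\in S(\hat u)$, and let $\hat y=f(\hat u,\hat x)$ be normally efficient in $\Lambda(\hat u)$. Assume that*

(i) *$\Gamma$ is convex;*

(ii) *$f$ is $C$-convex, and is Fréchet differentiable at $(\hat u,\hat x)$;*

(iii) *condition (2.1) holds.*

*Then $\Lambda$ is proto-differentiable at $\hat u$ relative to $\hat y$, with*
$$\Lambda'_{\hat u,\hat y}(\zeta)=\{\nabla_uf(\hat u,\hat x)\zeta+\nabla_xf(\hat u,\hat x)\xi\mid\xi\in\Gamma'_{\hat u,\hat x}(\zeta)\}\qquad\forall\zeta\in\mathbb R^d.\tag{3.2}$$
*If, in addition,*

(iv) *$\Lambda$ is dominated to first order at $(\hat u,\hat y)$,*

*then $E$ is proto-differentiable at $\hat u$ relative to $\hat y$, with*
$$E'_{\hat u,\hat y}(\zeta)=E(\Lambda'_{\hat u,\hat y}(\zeta))\qquad\forall\zeta\in\mathbb R^d.\tag{3.3}$$

*Proof.* Lemma 2.1 and the convexity of $\operatorname{gph}\Gamma$ give
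$$T_{\operatorname{gph}\Lambda}=A(T_{\operatorname{gph}\Gamma})=A(T^b_{\operatorname{gph}\Gamma})\subset T^b_{\operatorname{gph}\Lambda}.$$
This proves the assertions about $\Lambda$. Those about $E$ follow once we show that
$$DE(\zeta)\subset E(\Lambda'(\zeta))\subset D^bE(\zeta).$$

Let $\eta\in DE(\zeta)$, so that $\eta\in\Lambda'(\zeta)$. Take $p$ from Lemma 2.2 for $w=(\zeta,\eta)$. If $c\in C$ and $\eta-c\in\Lambda'(\zeta)$, then $\|c\|\le\langle p,w\rangle\le0$. Hence $\eta\in E(\Lambda'(\zeta))$.

Now let $\eta\in E(\Lambda'(\zeta))$, and let $t^k\to0^+$ be arbitrary. By (iv), there are $(\zeta^k,\eta^k)\to(\zeta,\eta)$ and $c^k\in C$ with
$$t^k(\eta^k-c^k)\in E(t^k\zeta^k)\subset\Lambda(t^k\zeta^k).\tag{3.4}$$
Take $p$ from Lemma 2.2 for $w=0$. After division by $t^k$, (2.4) gives $\|c^k\|\le\langle p,(\zeta^k,\eta^k)\rangle$, so $\{c^k\}$ is bounded. Any cluster point $c$ lies in $C$ and, by (3.4), satisfies $\eta-c\in\Lambda'(\zeta)$. Efficiency of $\eta$ forces $c=0$. Thus $c^k\to0$, and (3.4) shows that $\eta\in D^bE(\zeta)$. ∎

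## 4. The Domination Condition for the Efficient Frontier Map

The statement of [5, Theorem 3.2] contains neither a domination nor a closedness assumption. The following example shows that it fails in that form.

**Example 4.1.** Let $d=m=n=1$, $C=\mathbb R_+$, $f(u,x)=x$ and $\hat u=\hat x=\hat y=0$. Put $Q=\{0\}\cup\{2^j\mid j\in\mathbb Z\}$ and
$$\Gamma(u)=\begin{cases}[u^2,\infty)&\text{if }u\in Q,\\ (u^2,\infty)&\text{if }u\notin Q.\end{cases}$$
The graph of $\Gamma$ is convex, since the open segment between any two distinct points of it lies in $\{(u,x)\mid x>u^2\}$. The function $f$ is linear and $\operatorname{dom}\Lambda=\mathbb R$. The point $0$ is normally efficient in $\Lambda(0)=\mathbb R_+$. Condition (2.1) holds because $\widetilde\Gamma(u,y)\subset\{y\}$.

However, $\operatorname{gph}E=\{(u,u^2)\mid u\in Q\}$. The choice $t^k=2^{-k}$ shows that $(1,0)\in T_{\operatorname{gph}E}$. For $t^k=3\cdot2^{-k}$, every point of $Q/t^k$ is at distance at least $1/3$ from $1$, so $(1,0)\notin T^b_{\operatorname{gph}E}$. Thus $E$ is not proto-differentiable at $0$ relative to $0$.

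If the definitions of efficiency and normal efficiency are read exactly as printed in [5], then $-\Gamma$ is a counterexample for the same reason.

Our last theorem shows that (iv) is exactly the missing hypothesis, and that closedness supplies it.

**Theorem 4.1.** *Assume all hypotheses of Theorem 3.2 except (iv).*

(a) *If $E$ is proto-differentiable at $\hat u$ relative to $\hat y$ and satisfies (3.3), then (iv) holds.*

(b) *If $\Gamma(u)$ is closed for every $u$ near $\hat u$, then (iv) holds, and hence so do all conclusions of Theorem 3.2.*

*Proof.* Take $p=(\lambda,\mu)$ from Lemma 2.2 for $w=0$. Setting $(u,y)=(0,c)$ in (2.4) gives $\langle\mu,c\rangle\ge\|c\|$ on $C$. We use the standard fact that
$$y\in\Omega\ \text{ and }\ \Omega\cap(y-C)\text{ compact}\quad\Longrightarrow\quad y\in E(\Omega)+C.\tag{4.1}$$
To see it, let $\bar v$ minimize $\langle\mu,\cdot\rangle$ on $\Omega\cap(y-C)$. If $c\in C$ and $\bar v-c\in\Omega$, then $\bar v-c$ lies in the same compact set, so $\|c\|\le\langle\mu,c\rangle\le0$. Hence $\bar v\in E(\Omega)$.

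(a) For $\eta\in\Lambda'(\zeta)$, the set $\Lambda'(\zeta)\cap(\eta-C)$ is closed, and it is bounded by (2.4). From (4.1) and (3.3),
$$\Lambda'(\zeta)\subset E(\Lambda'(\zeta))+C=D^bE(\zeta)+C\subset D^b(E+C)(\zeta).$$
The last inclusion holds because $t^k\eta^k\in E(t^k\zeta^k)$ implies $t^k(\eta^k+c)\in E(t^k\zeta^k)+C$ for every $c\in C$.

(b) First, $f$ is continuous. Indeed, for $\|e\|\le1$ the functional $\langle\mu+e,\cdot\rangle$ is nonnegative on $C$. Hence $\langle\mu+e,f(\cdot)\rangle$ is convex and finite everywhere, and so it is continuous [8, Corollary 10.1.1]. Subtracting the case $e=0$ shows that each component of $f$ is continuous.

Let $(u,y)\in\operatorname{gph}\Lambda$ be so near the origin that $\Gamma(u)$ is closed and $(1+\|p\|)\|(u,y)\|\le\delta$, with $\delta$ as in (2.2). The set
$$X=\{x\in\Gamma(u)\mid y-f(u,x)\in C\}$$
is closed. For $x\in X$, inequality (2.4) gives
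$$\|\Phi(u,x)\|\le\|(u,y)\|+\|y-f(u,x)\|\le(1+\|p\|)\|(u,y)\|\le\delta.$$
By (2.2), $X$ is bounded. Therefore $\Lambda(u)\cap(y-C)=f(u,X)$ is compact, and (4.1) gives $y\in E(u)+C$. Every point of $\operatorname{gph}\Lambda$ near the origin thus lies in $\operatorname{gph}(E+C)$, which implies (iv). ∎
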